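# About the ϕ-Divergence Accuracy of Density Estimates in Linear Models and Hölder Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Barron estimator is extended from histograms to arbitrary compact convex families of densities with $m-1$ affine parameters. When the $n$ observations come from a member of the family, its expected $\chi^2$-divergence is at most $(m-1)/(n+1)$, with no boundedness, positivity, or smoothness assumption. Convex functions $\phi\ge0$ vanishing only at 1 are then classified. The minimax expected ϕ-divergence is $O(1/n)$ in every finite-dimensional linear model if and only if $\phi(0)<\infty$, $\phi(t)=O((t-1)^2)$ when $t\to1$, and $\log\phi(t)=O(t)$ when $t\to\infty$. For such ϕ, a second estimator achieves $C_\phi m/n$ in every linear model of dimension $m\le n/C_\phi$, which is the optimal order for an alphabet of $m$ letters. For the same ϕ, the minimax rate over sufficiently large $\alpha$-Hölder balls on $[0,1]^d$, whose densities may vanish, is $n^{-\alpha/(\alpha+d)}$. For power divergences of positive order, one estimator attains this rate for all $\alpha>0$ if and only if the order is at most two.**

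***Index Terms*—Adaptation, Barron estimator, chi-square divergence, Csiszár divergences, minimax risk, mixture models, Rényi distances.**

## I. INTRODUCTION

The accuracy attainable by density estimators in the Hellinger distance and the information divergence can be bounded by means of metric entropy (Birgé [5], Yang and Barron [22]). Much less is known about the $\chi^2$-divergence and stronger distances. They penalize an estimate heavily wherever it is much smaller than the true density, and entropy does not control this penalty (see Example 2 below).

Barron's modified histogram was designed to avoid such underestimation. Its consistency was proved by Barron *et al.* [1] for the information divergence and by Györfi *et al.* [12] for the $\chi^2$-divergence. Berlinet, Vajda, and van der Meulen [3] treated all ϕ-divergences with $t\phi(1/t)+\phi(t)=O(t^2)$, under moment conditions on the density and its reciprocal. Their assumptions become stricter as ϕ grows faster, and divergences of order above two are not covered. Rates of convergence for this estimator and its smoothed versions were obtained under regularity conditions in [2], [21].

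On a finite alphabet no such conditions are needed. There the Barron estimator is Laplace's add-one rule, whose expected $\chi^2$-divergence on $m$ letters is at most $(m-1)/(n+1)$. This is asymptotically optimal (Kamath *et al.* [13]; see Ueno and Wolfer [20] for another divergence). For mixtures of arbitrary known densities, Compton *et al.* [9] recently obtained optimal high-probability bounds in the information divergence. These do not imply bounds in the $\chi^2$-divergence.

In this paper we show that the finite-alphabet accuracy depends only on linear dimension. The bound $(m-1)/(n+1)$ holds, with the same constant, in every convex model with $m-1$ parameters. We then determine exactly which ϕ admit the rate $m/n$ in all linear models. The boundary is exponential growth of ϕ, and passing quadratic growth requires a new estimator. As a consequence we obtain the minimax rate in all these divergences for Hölder densities which may vanish, for every smoothness and dimension. Order two reappears as the limit of adaptation to unknown smoothness.

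Several ingredients are borrowed. The uniform mixture over a convex set is that of Cover [10], and shrinking the set toward a competitor is the device of Blum and Kalai [6]. We differentiate their inequality and combine it with a leave-one-out argument of the kind used in [11], [17]. The second estimator uses a variant of the change of density of Lewis [14], obtained by an iteration similar to that of Cohen and Peng [8], and an empirical Bernstein bound (cf. [16]).

## II. THE ESTIMATORS

Let $\nu$ be a σ-finite measure on an arbitrary measurable space. Integrals without a differential are taken with respect to $\nu$. The observations $X_1,\dots,X_n$ are independent with density $f$. An *estimate* $f_n(x)=f_n(x;X_1,\dots,X_n)$ is a jointly measurable function which is a probability density in $x$. It need not belong to the model.

A *convex model of size* $m$ is a family of everywhere nonnegative probability densities

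$$g_\theta=v_0+\theta_1v_1+\dots+\theta_{m-1}v_{m-1},\qquad\theta\in\Theta,$$

where $\Theta\subset R^{m-1}$ is compact and convex with nonempty interior (a single point if $m=1$). Let $S$ be the set of $x$ such that $g_\theta(x)>0$ for some $\theta$, and hence for all interior $\theta$. The *generalized Barron estimator* is

$$f_n^B(x)=\frac{\int_\Theta g_\theta(x)\prod_{i=1}^n g_\theta(X_i)\,d\theta}{\int_\Theta\prod_{i=1}^n g_\theta(X_i)\,d\theta}.\tag{1}$$

If an observation falls outside $S$, any fixed $g_\theta$ is used instead. For the model of all histograms on $m$ cells of $\nu$-measure $1/m$, formula (1) gives $(j+1)/(n/m+1)$ on a cell with $j$ observations. This is the estimator of [3].

Let $V\subset L_1(\nu)$ be a linear space of dimension $m\ge1$, with fixed versions of the elements of a basis. The set $\mathbb F(V)$ of probability densities in $V$ is a *linear model of dimension* $m$. All models are assumed nonempty. After deletion of a null set, $\mathbb F(V)$ is a convex model of size at most $m$. Examples are the set $\Delta_m$ of all distributions on $m$ letters and the densities in a space of polynomials or splines. All mixtures of $m$ known densities also lie in a linear model of dimension at most $m$.

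For nonparametric applications we admit a known integrable envelope $e\ge0$ and put

$$\mathbb F(V,e)=\{\text{densities } f:\ |f-v|\le e\ \text{ a.e. for some } v\in V\}.$$

We suppose that $V$ is a direct sum of spaces of dimension at most $k$, supported by the respective cells $A_1,\dots,A_J$ of a partition. The choice $J=1$, $k=m$ is always possible. Let

$$\delta=\frac mn+k\|e\|_1.\tag{2}$$

Points where $e$ and all members of $V$ vanish are deleted.

The second estimator $f_n^*$ depends on $V$, $e$, and a parameter $\lambda\ge0$. Put $N=\lfloor n/2\rfloor$ and $\tau=100(\lambda+1)$.

*Step 1:* From $X_1,\dots,X_N$ compute the estimate (1) for the linear model spanned by $V$ and $e$. Call it $q$.

*Step 2:* For a weight $w>0$, let $p_1,\dots,p_m$ be a basis of $V$ which is orthonormal for the inner product $\int vv'/w$, each element being supported by one cell. Put $\ell=\sum_ip_i^2$, so that $\int\ell/w=m$. Use the weight constructed in Lemma 2 below, for which

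$$w\ge q+e,\qquad\int(w-q-e)\le\frac mN,\qquad\ell\le Nw^2.\tag{3}$$

*Step 3:* For $1\le i\le N$ and $x\in A_j$ put

$$K(x,y)=\sum_{l=1}^m\frac{p_l(x)p_l(y)}{w(y)},\qquad\xi_i(x)=\frac{K(x,X_{N+i})}{N},$$

$$\tilde f=\sum_i\xi_i,\qquad\hat s=\Big(\sum_i\xi_i^2\Big)^{1/2},\qquad\sigma=\sqrt{\ell/N},\qquad b(x)=e(x)+\Big(\ell(x)\int_{A_j}e\Big)^{1/2}.$$

Here $\tilde f$ is a weighted projection estimate, and $\hat\omega=\hat s+b+\tau\sigma>0$ is an observable scale for its error.

*Step 4:* Let $\bar f=\max\{\tilde f,\hat\omega\}$, $Z=\int\bar f$, and

$$f_n^*=\begin{cases}\bar f/Z,&Z\le2,\\[1mm]\frac12\big(\bar f/Z+\hat\omega/\!\int\hat\omega\big),&Z>2.\end{cases}\tag{4}$$

## III. THE DISTANCES

*Definition:* Let ϕ be convex on $(0,\infty)$, with $\phi(1)=0$ and $\phi(t)>0$ for $t\ne1$. The *ϕ-divergence* is

$$D_\phi(f,g)=\int g\,\phi(f/g).$$

The integrand is $g\phi(0)=g\lim_{t\downarrow0}\phi(t)$ where $f=0<g$, it is $f\lim_{t\to\infty}\phi(t)/t$ where $g=0<f$, and it is zero where both vanish. The *minimax risk* of a model $\mathbb F$ is

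$$M_n(\phi,\mathbb F)=\inf_{f_n}\sup_{f\in\mathbb F}E\,D_\phi(f,f_n).$$

We call ϕ *regular* if

$$\phi(0)<\infty,\tag{5}$$

$$\phi(t)=O((t-1)^2)\quad\text{when } t\to1,\tag{6}$$

$$\phi(t)=O(\exp(\lambda t))\quad\text{when } t\to\infty,\ \text{for some }\lambda.\tag{7}$$

All functions ϕ below satisfy the first sentence of the Definition. We shall often use that the integrand equals $f\phi(t)/t$ at $t=f/g$, and that $\phi(t)/t$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$.

*Example 1:* The power divergence $I_a$ is generated by $(t^a-at+a-1)/(a(a-1))$, with the information divergence $I=I_1$ as a limit. It is regular for every $a>0$. In particular, $2I_2(f,g)=\chi^2(f,g)=\int(f-g)^2/g$. The $\chi^p$-divergence, generated by $|t-1|^p$, is regular for $p\ge2$. We normalize the Rényi distances as

$$R_a(f,g)=\frac1{a-1}\log\int f^ag^{1-a},\qquad R_1=I,\qquad R_\infty=\log\operatorname{ess\,sup}\frac fg.$$

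For $1\le a<\infty$ we have $R_a\le aI_a$.

*Example 2:* Let $n\ge2$ and consider $J+1$ distributions on $\{0,\dots,J\}$. One is concentrated at 0. The $j$th of the others gives mass $1/n$ to $j$ and the rest to 0. As in every model with $J+1$ elements, the minimax information divergence is at most $\log(J+1)/(n+1)$ (see [22]).

Suppose an estimate gives total mass $y$ to the nonzero letters after a sample of zeros. Its $\chi^2$-risk under the first distribution is at least $y$. Some letter $j$ receives at most $y/J$, and under the $j$th distribution the sample of zeros has probability at least $1/4$. The risk there is at least $(J/(yn^2)-2/n)/4$. Hence the minimax $\chi^2$-risk is at least $(\sqrt J-2)/(4n)$, and no bound of the order of entropy divided by $n$ is possible.

## IV. THE RESULTS

**Theorem 1:** Consider any convex model of size $m$. For every density $f$ vanishing a.e. outside $S$ and every $\theta\in\Theta$,

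$$E\int f\,\frac{g_\theta}{f_n^B}\le\frac{n+m}{n+1}.\tag{8}$$

In particular, if $f$ belongs to the model then

$$E\,\chi^2(f,f_n^B)\le\frac{m-1}{n+1}.\tag{9}$$

For an arbitrary density $f$ and $1\le a\le2$,

$$E\,R_a(f,f_n^B)\le\inf_{\theta\in\Theta}R_{1/(2-a)}(f,g_\theta)+\log\frac{n+m}{n+1}.\tag{10}$$

The constant in (9) cannot be reduced, since the minimax $\chi^2$-risk of $\Delta_m$ is $(1+o(1))(m-1)/n$ for fixed $m$ [13].

Quadratic growth of ϕ is the limit for this estimator. Take the model on $\{0,\dots,m\}$ in which the letter 0 has probability $1-1/n$, $n\ge2$, and the remaining mass is arbitrary. After a sample of zeros, $f_n^B$ gives $1/(nm)$ to each nonzero letter. If one of them carries the whole mass $1/n$, the risk is at least $\phi(m)/(4nm)$. A general bound $Cm/n$ for $f_n^B$ therefore forces $\phi(t)=O(t^2)$. The estimator (4) removes this restriction.

**Theorem 2:** For each $\lambda\ge0$ there is a constant $C$, depending only on $\lambda$, with the following property. If $\delta\le1/C$ in (2), then every $f\in\mathbb F(V,e)$ satisfies

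$$E\exp\Big(\lambda\frac{f(x)}{f_n^*(x)}\Big)\le C\quad\text{for a.e. } x\tag{11}$$

and

$$E\int\frac{(f-f_n^*)^2}{f_n^*}\exp\Big(\lambda\frac f{f_n^*}\Big)\le C\delta.\tag{12}$$

Consequently, $E\,D_\phi(f,f_n^*)\le C_\phi\delta$ for all regular ϕ satisfying (7) with this $\lambda$.

Thus the single estimator with $\lambda=1$ serves for all power divergences of positive order and all $\chi^p$-divergences with $p\ge2$. The next theorem shows that none of the conditions (5)–(7) can be relaxed.

**Theorem 3:**

i) If ϕ is regular, there are $c,C>0$ depending only on ϕ such that, for $m\ge3$ and $n\ge Cm$,

$$c\,\frac mn\le M_n(\phi,\Delta_m)\le\sup_{\dim V=m}M_n(\phi,\mathbb F(V))\le C\,\frac mn.\tag{13}$$

ii) If ϕ is not regular, there is a linear model of dimension at most three with $\limsup_n nM_n=\infty$. If $\phi(0)=\infty$, the model can be chosen so that $M_n=\infty$ for every $n$.

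iii) If (5) and (7) hold, and $\phi(1+u)/\phi(1-u)$ stays bounded away from 0 and ∞ as $u\downarrow0$, then (13) holds with $m/n$ replaced by $\rho_\phi(m/n)$, where

$$\rho_\phi(\delta)=\delta\sup_{\sqrt\delta\le u\le1/2}\frac{\phi(1-u)+\phi(1+u)}{u^2}.$$

The upper bounds are attained by $f_n^*$. Part iii) gives the rate $(m/n)^{p/2}$ for the $\chi^p$-divergences with $1\le p\le2$, including the total variation.

Now let $\nu$ be the Lebesgue measure on $[0,1]^d$, let $\alpha>0$, and put $r=\lceil\alpha\rceil-1$. Denote by $\mathbb H(\alpha,L)$ the class of densities whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are Hölder continuous with exponent $\alpha-r$ and constant $L$. No lower bound on the densities is imposed.

**Theorem 4:** Let ϕ be regular, $\alpha>0$, and $L\ge L_0(\alpha,d)$. There are $c,C>0$ such that, for all large $n$,

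$$c\,n^{-\alpha/(\alpha+d)}\le M_n(\phi,\mathbb H(\alpha,L))\le C\,n^{-\alpha/(\alpha+d)}.$$

The upper bound holds for every $L$. It is attained by one estimator for all regular ϕ with the same $\lambda$ in (7).

For the squared Hellinger distance this exponent is classical (cf. [5]). Theorem 4 says that the much stronger regular divergences cost only a constant factor more. Its estimator uses $\alpha$ and $L$.

**Theorem 5:**

i) There is an estimator, depending only on $d$, whose expected $\chi^2$-divergence is $O(n^{-\alpha/(\alpha+d)})$ uniformly on $\mathbb H(\alpha,L)$, for every $\alpha>0$ and $L$. The same then holds for $I_a$, $0<a\le2$.

ii) Let $a>2$ and $\alpha'>0$. If $\alpha$ and then $L$ are chosen sufficiently large, no estimator attains the minimax order of the expected $I_a$-divergence on both $\mathbb H(\alpha,L)$ and $\mathbb H(\alpha',L)$.

Part ii) is related in spirit to the nonexistence of adaptive confidence intervals [15].

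## V. PROOFS OF THE RESULTS

We first establish eight lemmas.

**Lemma 1:** Let $x_0,\dots,x_n\in S$, and let $f^{(i)}$ be the estimate (1) computed from these points with $x_i$ omitted. For every member $g$ of the convex model,

$$\sum_{i=0}^n\frac{g(x_i)}{f^{(i)}(x_i)}\le n+m.$$

*Proof:* Put

$$\Pi=\int_\Theta\prod_{j=0}^ng_\theta(x_j)\,d\theta,\qquad\Pi_i=\int_\Theta\prod_{j\ne i}g_\theta(x_j)\,d\theta.$$

These numbers are positive and $f^{(i)}(x_i)=\Pi/\Pi_i$. Let $g=g_{\theta_0}$. By convexity, $(1-t)\Theta+t\theta_0\subset\Theta$ for $0\le t<1$. A change of variables gives

$$(1-t)^{m-1}\int_\Theta\prod_{j=0}^n\big((1-t)g_\theta(x_j)+t\,g(x_j)\big)\,d\theta\le\Pi.$$

The left side is a polynomial in $t$ which equals $\Pi$ at $t=0$. Its derivative there is therefore nonpositive:

$$-(m-1)\Pi-(n+1)\Pi+\sum_ig(x_i)\Pi_i\le0.$$

Division by $\Pi$ completes the proof. □

**Lemma 2:** There is a positive weight $w$, depending measurably on $X_1,\dots,X_N$, such that $\int v^2/w<\infty$ for all $v\in V$ and (3) holds.

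*Proof:* Let $\mathbf v(x)\in R^m$ be the vector of fixed basis functions. Put $w_0=q+e$ and $c_1=1/(N\int|\mathbf v|)$. For integrable $w\ge\max\{w_0,c_1|\mathbf v|\}$, the matrix $G_w=\int\mathbf v\mathbf v^T/w$ is finite and positive definite. The function $\ell$ of Step 2 equals

$$\ell_w(x)=\sup_{z\ne0}\frac{(z^T\mathbf v(x))^2}{z^TG_wz}.$$

Hence the map $\Phi(w)=\max\{w_0,\sqrt{\ell_w/N}\}$ is monotone.

We have $z^TG_wz\le|z|^2\int|\mathbf v|/c_1$. Taking $z=\mathbf v(x)$ shows that $\Phi(w)\ge c_1|\mathbf v|$.

By equivalence of norms and the Cauchy–Schwarz inequality,

$$|z|^2\le C_V\|z^T\mathbf v\|_1^2\le C_V\,(z^TG_wz)\int w.$$

So $\ell_w\le C_V|\mathbf v|^2\int w$. It follows that $w_1=w_0+c_2|\mathbf v|$ satisfies $\Phi(w_1)\le w_1$ for a sufficiently large nonrandom $c_2\ge c_1$.

The iterates of $\Phi$ starting from $w_1$ thus decrease to a limit $w\ge\max\{w_0,c_1|\mathbf v|\}>0$. The matrices converge by dominated convergence, so $w=\Phi(w)$. This gives $\ell\le Nw^2$. On $\{w>w_0\}$ we have $w=\ell/(Nw)$, whence $\int(w-w_0)\le\int\ell/(Nw)=m/N$. □

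In Lemmas 3–5 we fix $f\in\mathbb F(V,e)$ and condition on $X_1,\dots,X_N$. The conditional expectation is denoted by $E'$, and $[Y]_p=(E'|Y|^p)^{1/p}$. Constants $C$ depend only on $\lambda$, and $\delta$ is assumed smaller than a positive number depending only on $\lambda$. In particular,

$$m/N\le3\delta,\qquad\int(w-q)\le3\delta,\qquad\int w\le2.$$

Put $s^2=E'\hat s^2$ and $\omega=s+b+\tau\sigma$.

**Lemma 3:** We have $|\xi_i|\le\sigma$ and $|E'\tilde f-f|\le b$ a.e. Further, $\int\hat\omega\le2$, $\int\omega\le2$, and

$$\Big(\int\omega\Big)^2+\int\min\Big\{\frac{\omega^2}f,\omega\Big\}\le C\big(\delta+\chi^2(f,q)\big).\tag{14}$$

*Proof:* By (3), $|K(x,y)|\le\sqrt{\ell(x)\ell(y)}/w(y)\le\sqrt{N\ell(x)}$, which is the first assertion.

Write $f=v+z$ with $v\in V$ and $|z|\le e$. The kernel $K$ reproduces $V$, so

$$E'\tilde f(x)-f(x)=\sum_lp_l(x)\int\frac{p_lz}w-z(x).$$

For $x\in A_j$ only the $p_l$ supported by $A_j$ contribute. By the Cauchy–Schwarz and Bessel inequalities, the sum is at most $(\ell(x)\int_{A_j}z^2/w)^{1/2}$ in absolute value. Since $z^2/w\le e$, the second assertion follows.

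Next, $\int_{A_j}\ell/w\le k$ and orthonormality give

$$\int\frac{b^2}w\le4\delta,\qquad\int\frac{\sigma^2}w\le3\delta,\qquad\int\frac{\hat s^2}w=\frac1{N^2}\sum_{i=1}^N\frac{\ell(X_{N+i})}{w(X_{N+i})^2}\le1.\tag{15}$$

By the Cauchy–Schwarz inequality, both $\int\hat\omega$ and $\int\omega$ are at most $\sqrt2\,(1+2\sqrt\delta+\tau\sqrt{3\delta})\le2$.

Take the expectation of the last identity in (15) and split the integral at $f=2w$. Using $\ell\le Nw^2$ and $w\ge q$, we obtain

$$\int\frac{s^2}w=\int\frac{\ell f}{Nw^2}\le\frac{2m}N+\int_{f>2q}f\le6\delta+2\chi^2(f,q).$$

Hence $\eta=\int\omega^2/w\le C(\delta+\chi^2(f,q))$, and $(\int\omega)^2\le2\eta$.

Finally, $\omega\le\omega^2/w+w$ implies

$$\int\min\{\omega^2/f,\omega\}\le4\eta+\int_{f<w/4}w.$$

On $\{f<w/4,\ w\le2q\}$ we have $f<q/2$, so $w\le8(f-q)^2/q$. On $\{w>2q\}$ we have $w\le2(w-q)$. The last integral is therefore at most $8\chi^2(f,q)+6\delta$. □

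**Lemma 4:** Let $U=|\tilde f-f|/\min\{\omega,\hat\omega\}$ and $T=f/f_n^*$. For a.e. $x$,

$$E'\exp(16(\lambda+1)U)\le C,\qquad[\bar f-f]_8\le C\omega,\qquad E'\exp(2(\lambda+1)T)\le C.$$

*Proof:* Fix $x$ and $t\ge1$. The $\xi_i$ are independent, bounded by $\sigma$, and $\sum E'\xi_i^2=s^2$. By Bernstein's inequality [7, Ch. 2], outside an event of probability $2\exp(-t)$,

$$|\tilde f-E'\tilde f|\le\sqrt{2t}\,s+t\sigma.$$

A sum of independent nonnegative variables $\zeta_i$ falls below its mean by more than $(2t\sum E\zeta_i^2)^{1/2}$ with probability at most $\exp(-t)$. This is the Chernoff bound combined with $\exp(-y)\le1-y+y^2/2$, $y\ge0$. For $\zeta_i=\xi_i^2$ it gives $s^2-\hat s^2\le\sqrt{2t}\,\sigma s$, and hence $s\le\hat s+\sqrt{2t}\,\sigma$.

Thus, outside an event of probability $3\exp(-t)$,

$$|\tilde f-f|\le b+\sqrt{2t}\min\{s,\hat s\}+3t\sigma,\qquad\text{so that}\quad U\le\sqrt{2t}+3t/\tau.$$

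Since $48(\lambda+1)/\tau<1$, the first assertion follows.

The definition of $\bar f$ implies

$$|\bar f-f|\le\max\{|\tilde f-f|,\hat\omega\}\le U\omega+\hat\omega.\tag{16}$$

If $\sigma=0$ then $\hat s=0$. Otherwise $\exp(y)\le1+2y$ on $[0,1]$ gives $E'\exp(\hat s^2/(s^2+\sigma^2))\le\exp(2)$. In both cases $[\hat\omega]_8\le C\omega$, which proves the second assertion.

We have $f\le\bar f+U\hat\omega$, $\hat\omega\le\bar f$, and $\int\hat\omega\le2$. In either case of (4) these relations give $T\le2Z+4U$. Let $\bar U=\int U\omega/\int\omega$. By (16), $Z\le3+2\bar U$, so

$$T\le6+4\bar U+4U.$$

By Jensen's inequality, the first assertion holds also for $\bar U$. The third assertion now follows from the Cauchy–Schwarz inequality. □

**Lemma 5:**

$$E'\int\frac{(f-f_n^*)^2}{f_n^*}\exp(\lambda T)\le C\big(\delta+\chi^2(f,q)\big).$$

*Proof:* Put $Y=(f-\bar f)^2/\bar f$. Both $f$ and $|f-\bar f|$ are at most $(1+U)\bar f$. Therefore

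$$Y\le(1+U)\min\{(f-\bar f)^2/f,\ |f-\bar f|\}.$$

Lemma 4 and the Hölder and Minkowski inequalities give

$$[Y]_2\le C\min\{\omega^2/f,\omega\},\qquad[Z-1]_4\le\int[\bar f-f]_4\le C\int\omega.\tag{17}$$

If $Z\le2$, then $\bar f-f_n^*=(Z-1)f_n^*$, so

$$(f-f_n^*)^2/f_n^*\le4Y+2(Z-1)^2f_n^*.$$

If $Z>2$, then $(Z-1)^2>1$, and the left side is at most $f_n^*$ for $T\le1$ and at most $fT$ for $T>1$. Since $f_n^*\le f$ when $T>1$, in all cases

$$\frac{(f-f_n^*)^2}{f_n^*}\exp(\lambda T)\le4Y\exp(\lambda T)+2(Z-1)^2\big(\exp(\lambda)f_n^*+f\exp((\lambda+1)T)\big).$$

Integrate and take expectations. By the Cauchy–Schwarz inequality and the last assertion of Lemma 4, the result is at most $C\int[Y]_2+C[Z-1]_4^2$. Now apply (17) and (14). □

The next lemma is a form of Assouad's argument.

**Lemma 6:** Let $\mathbb F$ contain all densities $f_\varepsilon=f_0(1+\sum_j\varepsilon_j\psi_j)$, $\varepsilon_j=\pm1$. Here the finitely many $\psi_j$ have disjoint supports, $|\psi_j|\le1/2$, $\int\psi_jf_0=0$, and $n\int\psi_j^2f_0\le c_0$. Then, for $0<u\le1/2$,

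$$M_n(\phi,\mathbb F)\ge c\min\{\phi(1-u),\phi(1+u)\}\sum_j\int_{|\psi_j|\ge u}f_0,$$

where $c>0$ depends only on $c_0$.

*Proof:* Let $\varepsilon,\varepsilon'$ differ only in coordinate $j$. Where $|\psi_j|\ge u$ and $f_0>0$, the ratios $f_\varepsilon/f_n$ and $f_{\varepsilon'}/f_n$ cannot both lie in $(1-u,1+u)$. The sum of the two integrands there is thus at least $f_0\min\{\phi(1-u),\phi(1+u)\}/4$.

Further, $I(f_\varepsilon,f_{\varepsilon'})\le\chi^2(f_\varepsilon,f_{\varepsilon'})\le8c_0/n$. Any two densities satisfy $\int\min\{g,g'\}\ge\frac12\exp(-I(g,g'))$ [19, Lemma 2.6]. So the two laws of the sample have a common part of mass at least $\frac12\exp(-8c_0)$. Averaging over $\varepsilon$ and summing over $j$ gives the result. □

**Lemma 7:** If $\phi(0)=\infty$, there is a linear model of dimension three on $[0,1]$ with $M_n=\infty$ for all $n$.

*Proof:* Choose $\epsilon_1=1/2$ and $0<\epsilon_{j+1}\le\epsilon_j/3$ with $\phi(\epsilon_{j+1})\ge4^j$. Let $\Psi(x)=\sum_j\epsilon_jx^{(j)}$, where $x^{(j)}$ are the binary digits of $x$. This function is one-to-one and takes values in $[0,1]$. Its variance under the Lebesgue measure is at least $1/16$. For $\theta\in[0,1]$ put

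$$f_\theta(x)=(\Psi(x)-\Psi(\theta))^2/z_\theta,$$

where $z_\theta\in[1/16,1]$ is the normalizing constant. These densities lie in the span of $1,\Psi,\Psi^2$.

The risk averaged over $\theta$ is the integral over $x_1,\dots,x_n,y$ of

$$\int_0^1\prod_{i=1}^nf_\theta(x_i)\;f_n(y)\,\phi\Big(\frac{f_\theta(y)}{f_n(y)}\Big)\,d\theta.\tag{18}$$

Fix the sample and a point $y$ outside it with $f_n(y)>0$. The $\theta$ sharing their first $j$ digits with $y$ form a set of measure $2^{-j}$, on which $f_\theta(y)\le36\epsilon_{j+1}^2$. For large $j$, on this set $f_\theta(y)/f_n(y)\le\epsilon_{j+1}$, and the product in (18) exceeds a positive number independent of $j$. So (18) exceeds a positive multiple of $2^{-j}4^j$ for all large $j$ and is infinite. For every sample, such points $y$ form a set of positive measure. □

**Lemma 8:** If $\phi(0)<\infty$ and $M_n(\phi,\Delta_2)=O(1/n)$, then (6) and (7) hold.

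*Proof:* Consider estimates with risk at most $C/n$, and let $p$ be the probability of the letter 1. The case $p=0$ shows that after a sample of zeros this letter receives mass at most $C'/n$, where $C'=C/\phi(0)$.

Fix $t>1$ and take $p=tC'/n\le1/2$ for large $n$. The sample of zeros has probability at least $\exp(-2tC')$, and its loss is at least $p\phi(t)/t=C'\phi(t)/n$. Hence $\phi(t)\le\phi(0)\exp(2C't)$, which is (7).

Next put $u=n^{-1/2}\le1/8$ and consider $p=1/2\pm2u$. Every estimate is at distance at least $2u$ from one of these values. For that value, the ratio of true to estimated probability is at most $1-u$ for one letter and at least $1+u$ for the other. The loss is then at least $(\phi(1-u)+\phi(1+u))/8$. As in Lemma 6, the two laws of the sample have a common part of mass bounded away from zero. So $\phi(1\pm n^{-1/2})=O(1/n)$, and (6) follows by monotonicity. □

*Proof of Theorem 1:* Apply Lemma 1 to $n+1$ independent observations with density $f$. By symmetry, each of the $n+1$ terms has the expectation on the left side of (8). This proves (8), and the choice $g_\theta=f$ gives (9).

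For (10) we may assume $R_{1/(2-a)}(f,g_\theta)<\infty$, so that $f$ vanishes a.e. where $g_\theta$ does. If $1<a<2$, the Hölder inequality gives

$$E\int f\Big(\frac f{f_n^B}\Big)^{a-1}\le\Big(E\int f\frac{g_\theta}{f_n^B}\Big)^{a-1}\Big(\int f\Big(\frac f{g_\theta}\Big)^{\frac{a-1}{2-a}}\Big)^{2-a}.$$

Take logarithms, divide by $a-1$, and use (8) and Jensen's inequality. For $a=2$, bound $f/g_\theta$ by its essential supremum instead. For $a=1$, apply Jensen's inequality to $E\int f\log(g_\theta/f_n^B)$. □

*Proof of Theorem 2:* If $|f-v|\le e$, then $f\le v+e$ and $\int(v+e)\le1+2\|e\|_1$. Applying (8) to the normalized function $v+e$, we get

$$E\,\chi^2(f,q)\le(1+2\|e\|_1)\Big(1+\frac m{N+1}\Big)-1\le8\delta.$$

Now (11) and (12) follow from Lemmas 4 and 5. A regular ϕ satisfying (7) is bounded by a multiple of $(t-1)^2\exp(\lambda t)$, which gives the last assertion. □

*Proof of Theorem 3:* Part ii) follows from Lemmas 7 and 8. The upper bound in i) is Theorem 2 with $e=0$ and $\delta=m/n$.

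Under (5) and (7), consider separately the ranges $|t-1|\le\sqrt\delta$, $\sqrt\delta<|t-1|\le1/2$, and $|t-1|>1/2$. This gives

$$\phi(t)\le\rho_\phi(\delta)\Big(1+\frac{C_\phi}\delta(t-1)^2\exp(\lambda t)\Big),$$

so (12) yields the upper bound in iii).

For the lower bounds let $\sqrt\delta\le u\le1/2$. Form $\lfloor(m-1)/2\rfloor\ge m/4$ pairs of letters. Give each paired letter the probability $1/(2nu^2)$, and give the remaining mass, which is at least $1/2$, to another letter. Let $\psi_j$ take the values $u$ and $-u$ on the $j$th pair. Lemma 6 with $c_0=1$ gives

$$M_n(\phi,\Delta_m)\ge c\,\delta u^{-2}\min\{\phi(1-u),\phi(1+u)\}.$$

Take $u=1/2$ for i), and the supremum over $u$ for iii). □

In the remaining proofs $\gamma=\alpha/(\alpha+d)$, and constants may depend on the Hölder classes and on ϕ. We fix an infinitely differentiable density $f_*$ vanishing on the half-cube $Q=\{x:x_1\le1/2\}$.

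*Proof of Theorem 4:* Divide $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/(\alpha+d)}\rceil$. Let $V$ consist of the functions which are polynomials of degree at most $r$ on each cube. By Taylor's formula, $\mathbb H(\alpha,L)\subset\mathbb F(V,e)$ with $e=CLh^\alpha$. Here $k$ depends only on $r$ and $d$, so $\delta=O(n^{-\gamma})$ and Theorem 2 gives the upper bound.

For the lower bound put $f_0=(1-n^{-\gamma})f_*+n^{-\gamma}$. Pack $Q$ with at least $ch^{-d}$ cubes of side $h$. Let $\psi_j$ be the copies on these cubes of a fixed smooth function with compact support in $(0,1)^d$, integral zero, and maximal absolute value $1/2$.

Since $n^{-\gamma}h^{-\alpha}$ is bounded, all $f_\varepsilon$ of Lemma 6 belong to $\mathbb H(\alpha,L_0)$ for a suitable $L_0$. Also $n\int\psi_j^2f_0\le n^{1-\gamma}h^d\le1$. Lemma 6 with $u=1/4$ gives the bound $cn^{-\gamma}$. □

*Proof of Theorem 5:* i) We first construct an auxiliary estimate $g_n$. Consider the spaces of piecewise polynomials of each degree up to $\log n$ on each dyadic partition into $J\le n$ equal cubes, with $e=J/n$. From the first half of the sample compute the estimates (4), with $\lambda=1$, for all of these models to which Theorem 2 applies. Add the uniform density to this list of $O(\log^2n)$ candidates. From the second half compute the estimate (1) for the mixtures of the candidates, with $\Theta$ the simplex of weights. Call the result $g_n$.

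Let $f\in\mathbb H(\alpha,L)$ and let $n$ be large. Take the degree $r$ and the smallest $J$ for which the Taylor remainder $CLJ^{-\alpha/d}$ is at most $J/n$. By Theorem 2, the corresponding candidate $\check f$ satisfies

$$E\,I(f,\check f)\le Cn^{-\gamma},\qquad P\{f(x)>t_0\check f(x)\}\le1/8\quad\text{for a.e. } x,\tag{19}$$

where $t_0\ge1$ is an absolute constant. Put $W=\check f/g_n$. By (8), applied conditionally on the candidates,

$$E\int f(W-1-\log W)+E\,I(f,g_n)=E\int f(W-1)+E\,I(f,\check f)\le Cn^{-\gamma}.$$

Both terms on the left are nonnegative, and $W-1-\log W\ge W/4$ for $W\ge4$. Hence

$$E\,I(f,g_n)\le Cn^{-\gamma},\qquad E\int_{W>4}fW\le Cn^{-\gamma}.\tag{20}$$

Now define $f_1=1$ and, recursively,

$$f_n=\tfrac12\big(f_{\lfloor n/2\rfloor}+g_{\lceil n/2\rceil}\big),$$

the two terms being computed from disjoint parts of the sample. Since $f_n\ge1/n$, the maximal expected information and $\chi^2$-divergences over $\mathbb H(\alpha,L)$ are finite. Denote them by $y_n$ and $z_n$. Convexity and (20) give, for large $n$,

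$$y_n\le\tfrac12y_{\lfloor n/2\rfloor}+Cn^{-\gamma}.\tag{21}$$

As $\gamma<1$, this implies $y_n=O(n^{-\gamma})$.

Let $T=f/f_n$ and $T'=f/f_{\lfloor n/2\rfloor}$, and let $\check f,W$ belong to $g_{\lceil n/2\rceil}$. We split $\chi^2(f,f_n)=\int f_n(T-1)^2$ into three parts.

1) Where $T\le8t_0$, we have $(T-1)^2\le C(T\log T-T+1)$. The expected contribution is at most $Cy_n$.

2) Where $T>8t_0$ and $f\le t_0\check f$, we have $T\le2t_0W$ and so $W>4$. The integrand is at most $fT\le2t_0fW$. By (20), the expected contribution is at most $Cn^{-\gamma}$.

3) Where $T>8t_0$ and $f>t_0\check f$, we have $T'\ge T/2>4$. The integrand is at most $2fT'\le4f_{\lfloor n/2\rfloor}(T'-1)^2$. Since $\check f$ is independent of $f_{\lfloor n/2\rfloor}$, (19) bounds the expected contribution by $\frac12z_{\lfloor n/2\rfloor}$.

Thus $z_n$ also satisfies (21), and $z_n=O(n^{-\gamma})$. For $0<a\le2$, $I_a$ is at most a constant multiple of $\chi^2$.

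ii) Put $\gamma'=\alpha'/(\alpha'+d)$. Since $a>2$, all large $\alpha$ satisfy

$$(a-1)(\gamma-\gamma')>1-\gamma'.\tag{22}$$

For large $L$ we have $f_*\in\mathbb H(\alpha,L)$. Suppose that $E\,I_a(f_*,f_n)=O(n^{-\gamma})$ under $f_*$. The integrand on $Q$ is $f_n/a$, so $E\int_Qf_n=O(n^{-\gamma})$. Pack $Q$ with cubes of side $h=n^{-1/(\alpha'+d)}$. By Markov's inequality, one of them, say $A$, satisfies

$$\int_Af_n\le Cn^{-\gamma}h^d=Cn^{\gamma'-\gamma-1}\tag{23}$$

with probability at least $1/2$ under $f_*$.

Let $g$ be the copy on $A$, rescaled to have integral one, of a fixed smooth density with compact support in $(0,1)^d$. Since $nh^{\alpha'+d}=1$, the density $f=(1-1/n)f_*+g/n$ belongs to $\mathbb H(\alpha',L)$ for large $L$. The law of the sample under $f$ dominates $(1-1/n)^n\ge1/4$ times its law under $f_*$. So (23) has probability at least $1/8$ under $f$.

On this event, Jensen's inequality on $A$ and $\int_Af=1/n$ give

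$$I_a(f,f_n)\ge c\,n^{-1+(a-1)(\gamma-\gamma')}.$$

By (22), the maximal risk over $\mathbb H(\alpha',L)$ is not $O(n^{-\gamma'})$. □

## VI. CONCLUSIONS

The finite-alphabet bound $(m-1)/(n+1)$ for the expected $\chi^2$-divergence holds in every convex model of size $m$. The order $m/n$ is attainable in all linear models, for $n\ge C_\phi m$, exactly when ϕ satisfies (5)–(7). In these models, growth of ϕ up to the exponential rate therefore requires no additional restriction on the densities. By contrast, any singularity of ϕ at zero can make the minimax risk infinite in dimension three.

On large Hölder balls all regular divergences have the same minimax rate. Among the power divergences of positive order, adaptation to all degrees of smoothness is possible exactly up to order two.

All bounds here concern expectations, and computational cost has not been considered. For the $\chi^2$-divergence, (8) shows that the factor $k$ in (2) is unnecessary. We do not know whether it can be removed for higher orders. It is also open whether $M_n(\phi,\mathbb F(V))\le M_n(\phi,\Delta_m)$ holds without a constant factor for all regular ϕ and all $V$ of dimension $m$.
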